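\documentclass[runningheads,a4paper]{llncs}
\usepackage{fullpage}
\usepackage{amssymb}
\usepackage{tikz}
\providecommand{\keywords}[1]{\par\addvspace\baselineskip
\noindent\keywordname\enspace\ignorespaces#1}
\newcommand{\cW}{{\cal W}}
\newcommand{\cM}{{\cal M}}

\begin{document}
\mainmatter
\title{Simple Games as Influence Games: a Short Proof with One Agent per Coalition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Simple Games as Influence Games}
\institute{}
\maketitle

\begin{abstract}
We consider influence games, in which a team wins when it activates enough agents of a network under the linear threshold model. Molinero, Riquelme and Serna stated that each simple game is an unweighted influence game, and that a representation is computable in polynomial time from the list of winning or of minimal winning coalitions. We give a short proof of the whole statement. It adds one agent per listed coalition and lets that agent influence all the players. No padding, preprocessing or parameter of the game is needed. We also show that the parameter on which the original proof rests is NP-hard to compute from the minimal winning coalitions. Finally, we adapt our argument to undirected graphs, at the cost of one more agent per player.
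\keywords{Simple games, Influence games, Linear threshold model, Forms of representation}
\end{abstract}

\section{Introduction}\label{sec:intro}

A collective decision can be described by listing the groups that are able to impose it. This leads to {\em simple games}~\cite{vNM44,TZ99}. It can also be described by the way in which support for it travels through a society, as in the {\em linear threshold model}~\cite{Gra78,KKT03}. Molinero, Riquelme and Serna~\cite{MRS12,MRS15} joined the two descriptions in the notion of {\em influence game}. Their main theorem \cite[Theorem~1]{MRS12} says that unweighted influence games represent all simple games, with a polynomial time conversion from the winning or the minimal winning form.\footnote{All our comments on that work refer to the arXiv version~\cite{MRS12}. We have not compared it with the text of the journal version~\cite{MRS15}.}

The obstacle to such a conversion is that the members of a team count towards the quota. A small winning coalition must therefore reach more agents than a large losing one contains. In~\cite{MRS12} this is arranged by padding. The quota is the {\em strict length} $\ell$, the least size at which all coalitions win, and each minimal winning coalition $X$ receives $\ell-|X|$ followers of its own. A second argument is then needed to compute $\ell$, and that argument is incorrect (see Section~\ref{sec:par}). For a game with $n$ players, one can repair the proof by padding up to $n+1$. One can also extend the last figure of~\cite{MRS12}, drawn there for disjoint coalitions, which has four layers: players, coalitions, a collecting agent and $n+1$ followers.

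Our main contribution is a proof without padding: {\em the players themselves serve as the followers}. A losing team activates nobody. A winning team activates one auxiliary agent, which then activates all the players. Thus the quota $n+1$ works for every game, and both input forms are treated at once. Table~\ref{tab:results} compares the constructions.

\begin{table}[ht]
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|@{\ }l@{\ }|@{\ }c@{\ }|@{\ }c@{\ }|@{\ }c@{\ }|}\hline
Construction & Auxiliary agents & Quota & Computation \\\hline
\cite[Theorem~1]{MRS12} & $\sum_X(\ell-|X|)$ & $\ell$ & NP-hard \\
The same, padded up to $n+1$ & $\sum_X(n+1-|X|)$ & $n+1$ & polynomial \\
Last figure of \cite{MRS12}, extended & $m+n+2$ & $n+1$ & polynomial \\\hline
{\bf Theorem~\ref{the:main}} & $m$ & $n+1$ & polynomial \\\hline
\end{tabular}
\end{center}
\caption{Constructions for a game with $n$ players given by its $m\geq1$ minimal winning coalitions $X$.\label{tab:results}}
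\end{table}

The idea of sending influence back comes from neighboring areas. In the theory of databases and Horn functions, an antichain is realized as a family of minimal keys by letting each of its sets imply all the variables. See B\'erczi, Boros, \v{C}epek, Ku\v{c}era and Makino~\cite[Section~2]{BBCKM20}, who also simulate implications by threshold gadgets~\cite[Theorem~18]{BBCKM20}, building on~\cite{CNW16}. Bazgan, Chopin, Nichterlein and Sikora~\cite{BCNS14} reduce monotone circuit satisfiability to target set selection using arcs from the outputs to the inputs. What we add is the observation that this device makes the padding and the strict length unnecessary. Our proof of the theorem relies on no earlier result.

\section{Definitions and Preliminaries}\label{sec:defs}

We work in the model of~\cite{MRS12}, and we need only its unweighted version.

\begin{definition}
An {\em unweighted influence graph} $(G,f)$ consists of a loopless directed graph $G=(V,E)$, whose vertices are called {\em agents}, and a labeling $f:V\to\{0,1,2,\dots\}$.
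\end{definition}

An agent becomes active once the number of its active predecessors reaches its label. Formally, for $S\subseteq V$, put $F_0(S)=S$ and
$$F_{t+1}(S)=F_t(S)\cup\bigl\{v\in V : |\{u\in F_t(S) : (u,v)\in E\}|\geq f(v)\bigr\}.$$
The {\em spread of influence} of $S$ is $F(S)=\bigcup_{t\geq0}F_t(S)$. An undirected edge acts as a pair of opposite arcs.

\begin{definition}
An {\em unweighted influence game} $(G,f,q,N)$ consists of an unweighted influence graph, an integer {\em quota} $0\leq q\leq|V|+1$, and a set $N\subseteq V$ of {\em players}. A team $S\subseteq N$ is {\em successful} when $|F(S)|\geq q$. The agents outside $N$ are called {\em auxiliary}.
\end{definition}

\begin{definition}
A {\em simple game} $\Gamma=(N,\cW)$ consists of a finite set $N$ and a family $\cW$ of subsets of $N$ that is closed under taking supersets. The sets in $\cW$ are the {\em winning coalitions}, and the other subsets of $N$ are {\em losing}.
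\end{definition}

We write $n=|N|$, and $\cW^m$ for the family of inclusion-minimal members of $\cW$. In an input $(N,\cW)$ or $(N,\cW^m)$, the players and the coalitions are listed explicitly. An influence game with set of players $N$ {\em represents} $\Gamma$ when its successful teams are exactly the members of $\cW$.

\section{Expressiveness}\label{sec:expr}

We can now prove the main theorem of~\cite{MRS12}, together with a count of the agents.

\begin{theorem}\label{the:main}
Each simple game $\Gamma=(N,\cW)$ has a representation as an unweighted influence game. Given $(N,\cM)$, where $\cM=\cW$ or $\cM=\cW^m$, a representation with $n+|\cM|$ agents is computable in polynomial time.
\end{theorem}

\begin{proof}
Give every player the label $1$. For each $X\in\cM$, add an agent $v_X$ with label $|X|$, an arc to $v_X$ from every member of $X$, and an arc from $v_X$ to every player. Set the quota to $n+1$. There are at most $2n|\cM|$ arcs, all read directly from the input, so this takes polynomial time.

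Let $S\subseteq N$. No arc joins two players, so the agents that $S$ newly activates in the first step are exactly the $v_X$ with $X\subseteq S$.
\begin{itemize}
\item If $S$ is losing, it contains no $X\in\cM$. Hence $F(S)=S$ and $|F(S)|\leq n$.
\item If $S$ is winning, it contains some $X\in\cM$. Then $v_X$ becomes active and activates all the players, so $|F(S)|\geq n+1$.\qed
\end{itemize}
\end{proof}

The proof covers the two trivial games. If $\cW=\emptyset$, then $V=N$ and the quota takes the admissible value $|V|+1$. If $\emptyset\in\cW$, then $v_\emptyset$ has label $0$ and every team activates it.

\begin{example}\label{ex:pairs}
Let $N=\{1,2,3,4\}$ and $\cM=\cW^m=\{\{1,2\},\{3,4\}\}$. The graph is drawn in Figure~\ref{fig:pairs}, and the quota is $5$. The team $\{1,3\}$ activates nobody. The team $\{1,2\}$ activates $v_{\{1,2\}}$ and then the players $3$ and $4$, so it meets the quota after two steps.
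\end{example}

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=latex,agent/.style={circle,draw,inner sep=3pt}]
\foreach \i in {1,2,3,4}
  \node[agent,label=left:{$\i$}] (p\i) at (2*\i,0) {1};
\node[agent,label=above:{$v_{\{1,2\}}$}] (a) at (5,1.6) {2};
\node[agent,label=below:{$v_{\{3,4\}}$}] (b) at (5,-1.6) {2};
\draw[<->] (a)--(p1); \draw[<->] (a)--(p2);
\draw[->] (a)--(p3);  \draw[->] (a)--(p4);
\draw[->] (b)--(p1);  \draw[->] (b)--(p2);
\draw[<->] (b)--(p3); \draw[<->] (b)--(p4);
\end{tikzpicture}
\caption{The influence graph of Example~\ref{ex:pairs}. Labels appear inside the nodes, and a double arrow stands for two arcs.\label{fig:pairs}}
\end{figure}

Observe that, once all the players are active, every $v_X$ becomes active too. So $F(S)=V$ for every winning $S$. When $\cW\neq\emptyset$, any quota from $n+1$ to $|V|$ therefore gives the same game. This includes the {\em maximum spread} requirement $q=|V|$ considered in~\cite{MRS12}.

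\section{Parameters and Properties}\label{sec:par}

Theorem~\ref{the:main} does not depend on this section, which examines the two ingredients that we have removed. The first one is the strict length. For a game with $\cW\neq\emptyset$, $\textsc{sLength}(\Gamma)$ is the least $k$ such that all coalitions of size $k$ win. The proof in~\cite{MRS12} identifies it with the largest size of a minimal winning coalition. In Example~\ref{ex:pairs} these numbers are $3$ and $2$, respectively, and quota $2$ would make the losing team $\{1,3\}$ successful. Unless $\mathrm{P}=\mathrm{NP}$, no other polynomial time procedure can take the place of that step.

\begin{proposition}\label{pro:hard}
Computing $\textsc{sLength}(\Gamma)$ from $(N,\cW^m)$ is NP-hard.
\end{proposition}

\begin{proof}
Let $H$ be an undirected graph with at least one edge. Take its vertices as players and its edges as minimal winning coalitions, as in the graphic games of~\cite{HKKP18}. The losing coalitions are the independent sets of $H$. Hence $\textsc{sLength}(\Gamma)-1$ is the maximum size of an independent set of $H$, which is NP-hard to compute~\cite{GJ79}.\qed
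\end{proof}

The same reduction applies to the {\em width}, the largest size of a losing coalition. So the claims of \cite[Theorem~7]{MRS12} on these two parameters fail for the minimal winning form, unless $\mathrm{P}=\mathrm{NP}$.

The second ingredient is the padding. In the first three constructions of Table~\ref{tab:results} no arc enters a player, and padding is the price of this restriction.

\begin{proposition}\label{pro:pad}
Let $(G,f,q,N)$ represent $\Gamma$, and suppose that $F(S)\cap N=S$ for all $S\subseteq N$. If $X$ is winning and $Y$ is losing, then there are more than $|Y|-|X|$ auxiliary agents.
\end{proposition}

\begin{proof}
We have $|X|+|V\setminus N|\geq|F(X)|\geq q>|F(Y)|\geq|Y|$.\qed
\end{proof}

For instance, when $\cW^m=\{\{1\}\}$, taking $X=\{1\}$ and $Y=N\setminus\{1\}$ shows that such a representation needs at least $n-1$ auxiliary agents. Theorem~\ref{the:main} uses one.

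\section{Unweighted Influence Games on Undirected Graphs}\label{sec:undir}

The results of~\cite{MRS12} are formulated for directed graphs, with a remark that they carry over to undirected ones. Our proof carries over by redirecting the returning arcs to a copy of $N$.

\begin{theorem}\label{the:undir}
Given a simple game by $(N,\cM)$, where $\cM=\cW$ or $\cM=\cW^m$, a representation as an unweighted influence game on an undirected bipartite graph with $2n+|\cM|$ agents is computable in polynomial time.
\end{theorem}

\begin{proof}
Let $N'$ be a set of $n$ new agents, and give the label $1$ to all of $N\cup N'$. For each $X\in\cM$, add an agent $v_X$ with label $|X|$ and neighborhood $X\cup N'$. Set the quota to $n+1$. The graph is bipartite, and its at most $2n|\cM|$ edges are read directly from the input.

No edge lies inside $N\cup N'$, so in the first step a team $S\subseteq N$ again newly activates exactly the $v_X$ with $X\subseteq S$. If $S$ is losing, then $F(S)=S$ has at most $n$ agents. If $S$ is winning, then $F(S)$ contains some $v_X$ and hence all of $N'$, so it has at least $n+1$ agents.\qed
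\end{proof}

\section{Conclusions}

We have proved the representation theorem of~\cite{MRS12}, including its polynomial time bound for both input forms, by following two steps of the activation process. Allowing the players to be influenced removes the padding, the passage from $\cW$ to $\cW^m$, and the computation of the strict length.

We do not claim that the resulting graph is the smallest possible. For example, a majority game needs no auxiliary agent, although it has exponentially many minimal winning coalitions. Our argument does not address the question, raised in~\cite{MRS12}, of which simple games admit representations with polynomially many agents in the number of players.

\end{document}
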